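\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{deff}{Definition}
\newtheorem{cond}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\ep}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The Largest Eigenvalue of F Type Matrices with Finite Variance:\\
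Necessary and Sufficient Conditions for the Tracy-Widom Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\X=(X_{ij})_{p\times n}$ and $\Y=(Y_{ij})_{p\times m}$ be independent matrices of i.i.d.\ copies of real variables $x$ and $y$ with mean zero and variance one. Let $\lambda_1$ be the largest root of $\det(\lambda\Y\Y^*-\X\X^*)=0$, where $p,m,n$ grow proportionally. When $\lim p/m>1$ we prove, with no further assumption on $x$ or $y$, that $\lambda_1$ fluctuates as the sum of a Tracy-Widom variable and an independent Gaussian variable with explicit variance. When $\lim p/m<1$ the same holds if $s^4\PP(|x|>s)\to0$. In both cases we obtain necessary and sufficient conditions for the Tracy-Widom law. For $\lim p/m<1$ and the classical centering they are $s^4\PP(|x|>s)\to0$ and $s^{10/3}\PP(|y|>s)\to0$. An explicit change of the centering lowers $10/3$ to $8/3$.

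\medskip
{\small\bf KEY WORDS}: Tracy-Widom distribution, largest eigenvalue, F matrix, heavy tails, loop equations.
\end{abstract}

\section{Introduction}

Many procedures of multivariate analysis compare two sample covariance matrices through the roots of
\begin{equation}\label{det}
\det(\lambda\Y\Y^*-\X\X^*)=0,
\end{equation}
where $\X$ is $p\times n$ and $\Y$ is $p\times m$. If $\Y\Y^*$ is invertible, these roots are the eigenvalues of the F matrix $(\Y\Y^*)^{-1}\X\X^*$. The largest root $\lambda_1$ is Roy's statistic, and in high dimensions it is calibrated by the Tracy-Widom law. This paper determines the distributions of the entries for which that calibration is correct.

Johnstone \cite{J08} obtained the Tracy-Widom limit for Gaussian entries and $p<m$, with $p$ even. Han, Pan and Zhang \cite{HPZ} proved it for independent entries with bounded moments of all orders. They also treated the singular case $p>m$, assuming in addition that the first three moments of $X_{ij}$ match the Gaussian ones. Han, Pan and Yang \cite{HPY} studied, again under moment assumptions, a model containing both F matrices and canonical correlations. For other ensembles the usual threshold is the tail condition $s^4\PP(|x|>s)\to0$. It is necessary and sufficient for the largest eigenvalue of Wigner matrices \cite{LY} and of sample covariance matrices \cite{DY}, and it is sufficient for sample canonical correlations \cite{Yang}.

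We show that the thresholds for (\ref{det}) are different. For $p>m$ we find the asymptotic distribution of $\lambda_1$ for every pair of entry distributions with finite variance. For $p<m$ we do so for every distribution of $Y_{ij}$ with finite variance, under a condition on $X_{ij}$ that is necessary for the Tracy-Widom law. The exact conditions for that law follow, and they involve the three exponents $4$, $10/3$ and $8/3$. We also remove the moment matching from the theorem of \cite{HPZ} in its original setting.

The closest earlier result on heavy tails is due to Bao, Lee and Xu \cite{BLX}. For the smallest eigenvalue of one sample covariance matrix with symmetric entries and a power tail of index $\alpha\in(2,4)$, they discovered a transition to Gaussian fluctuations at $\alpha=8/3$ and a deterministic shift for $\alpha\le10/3$. These two exponents originate in their work. Here neither symmetry nor regularity of the tails is assumed, and the second sample produces two further effects. Large entries of $\X$ create outliers when $p<m$ but not when $p>m$, and in the latter case the shifts caused by $\X$ and $\Y$ can cancel. Fluctuations around a random edge also occur for sparse graphs \cite{HLY} and for covariance matrices with dependent coordinates \cite{MYZ}.

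We now describe the proof. As in \cite{HPZ}, we use a $3\times3$ block linearization and write
\[
\lambda_1-\mu_p=(\lambda_1-\hat\mu)+(\hat\mu-\mu_p)
\]
with a random edge $\hat\mu$. Our $\hat\mu$ is the edge given the large entries of both samples. Conditioning on large entries is a device of \cite{ALY,BLX}; we cut at a large constant. The signs of the diagonal blocks keep the conditional deterministic equivalent bounded, however large those entries are. A local law then follows from the estimates of He, Knowles and Rosenthal \cite{HKR}. We identify the limit of $\lambda_1-\hat\mu$ by the loop equation criterion of Bourgade and Huang \cite{BH}. Ma, Fan and Misiakiewicz \cite{MFM} used this criterion for sample covariance matrices, and we follow them in deriving tightness from the loop equations too. The information on eigenvectors that we need comes from perturbing the diagonal blocks. Finally, $\hat\mu$ is approximated by a sum of independent variables.

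Section 2 states the results and Section 3 gives an application. Section 4 reduces the theorems to two key lemmas. Section 5 studies the deterministic equations, and Sections 6 and 7 prove the two lemmas.

\section{The main results}

\begin{cond}\label{c1}
The matrices $\X$ and $\Y$ are independent. Their entries are i.i.d.\ copies of real variables $x$ and $y$ respectively, whose laws do not depend on $p$, and $\E x=\E y=0$, $\E x^2=\E y^2=1$.
\end{cond}

\begin{cond}\label{c2}
The sizes $m=m(p)$ and $n=n(p)$ satisfy
\[
p/m\to d_1\in(0,\infty)\setminus\{1\},\qquad p/n\to d_2\in(0,\infty),\qquad \lim_{p\to\infty} p/(m+n)<1 .
\]
\end{cond}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive roots of (\ref{det}). We put $\lambda_j=0$ if there are fewer than $j$ of them or if the determinant vanishes identically. Set $\breve m=\max\{m,p\}$, $\breve n=\min\{n,m+n-p\}$ and $\breve p=\min\{m,p\}$. Our $\lambda_1$ is the quantity $(\breve n/\breve m)\lambda_1$ of \cite{HPZ}. The constants of \cite{J08,HPZ} are
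\[
\mu_{J,p}=\tan^2\frac{\vartheta_1+\vartheta_2}{2},\qquad
\sigma_{J,p}^3=\frac{16\mu_{J,p}^3}{(\breve m+\breve n-1)^2\sin\vartheta_1\sin\vartheta_2\sin^2(\vartheta_1+\vartheta_2)},
\]
where $\sin^2\frac{\vartheta_1}2=\frac{\breve p-1/2}{\breve m+\breve n-1}$ and $\sin^2\frac{\vartheta_2}2=\frac{\breve n-1/2}{\breve m+\breve n-1}$. We use an algebraic form of them. With $a=m/p$ and $b=n/p$, let
\begin{gather*}
u=\frac{1+\sqrt{b(a+b-1)/a}}{a+b},\qquad v=\frac{1-\sqrt{a(a+b-1)/b}}{a+b},\\
\mu_p=\frac{au^2}{bv^2},\qquad \sigma_p^3=\frac{\mu_p^3\,(u-v)}{p^2b^2v^2(1-v)^2}.
\end{gather*}
Then $v<0<u<1$ if $p<m$, and $0<v<1<u$ if $p>m$. Section 5 verifies that
\begin{equation}\label{equiv}
\mu_{J,p}=\mu_p+O(p^{-1}),\qquad \sigma_{J,p}/\sigma_p\to1 .
\end{equation}
The tails enter through two explicit quantities, in which $I(\cdot)$ is an indicator:
\begin{align}
\chi_p&=\E\frac{uy^4}{p+uy^2}-I(d_1>1)\,\E\frac{vx^4}{p+vx^2},\label{chi}\\
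\tau_p^2&=\frac{\mu_p^2}{pm}\Var\frac{y^2}{1+uy^2/p}+I(d_1>1)\,\frac{\mu_p^2}{pn}\Var\frac{x^2}{1+vx^2/p}.\label{tau}
\end{align}
We write $x\in\cT_\alpha$ if $s^\alpha\PP(|x|>s)\to0$ as $s\to\infty$. Let $\fa_1>\fa_2>\cdots$ be the points of the Airy$_1$ process, so that $\fa_1$ has the type-1 Tracy-Widom distribution $F_1$. Let $\mathcal N$ be an independent standard normal variable.

\begin{thm}\label{t1}
Assume Conditions \ref{c1} and \ref{c2}. If $d_1<1$, assume also that $x\in\cT_4$.
\begin{itemize}
\item[(i)] There are nonrandom $c_p=\mu_p+o(1)$ such that
\begin{equation}\label{main}
\sup_{s\in\mathbb R}\big|\PP(\lambda_1\le s)-\PP(c_p+\sigma_p\fa_1+\tau_p\mathcal N\le s)\big|\to0 .
\end{equation}
\item[(ii)] If $x,y\in\cT_{8/3}$, then $\tau_p=o(\sigma_p)$ and one may take $c_p=\mu_p(1+\chi_p)$.
\item[(iii)] For every fixed $k$, the vector $\sigma_p^{-1}(\lambda_1-\lambda_j)_{j\le k}$ converges in distribution to $(\fa_1-\fa_j)_{j\le k}$.
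\end{itemize}
\end{thm}

\begin{thm}\label{t2}
Assume Conditions \ref{c1} and \ref{c2}, and consider the statement
\begin{equation}\label{TW}
\lim_{p\to\infty}\PP\Big(\frac{\lambda_1-c_p}{\sigma_{J,p}}\le s\Big)=F_1(s)\quad\text{for all }s .
\end{equation}
\begin{itemize}
\item[(i)] Let $d_1<1$. Then (\ref{TW}) holds for some bounded nonrandom sequence $c_p$ if and only if $x\in\cT_4$ and $y\in\cT_{8/3}$. It holds with $c_p=\mu_{J,p}$ if and only if $x\in\cT_4$ and $y\in\cT_{10/3}$.
\item[(ii)] Let $d_1>1$. Then (\ref{TW}) holds for some nonrandom sequence $c_p$ if and only if $x,y\in\cT_{8/3}$. It holds with $c_p=\mu_{J,p}$ if and only if, in addition, $p^{2/3}\chi_p\to0$. This is the case when $x,y\in\cT_{10/3}$, and if $x$ and $y$ have the same law, only then.
\end{itemize}
\end{thm}

\begin{thm}\label{t3}
Assume Condition \ref{c2} with $d_1>1$. Let all entries of $\X$ and $\Y$ be real and independent, not necessarily identically distributed, with mean zero, variance one and uniformly bounded moments of each order. Then (\ref{TW}) holds with $c_p=\mu_{J,p}$.
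\end{thm}

\begin{rmk}
The two terms of $\chi_p$ can cancel. Suppose $d_1>1$ and that, for large $s$, $\PP(|x|>s)=C_xs^{-\alpha}$ and $\PP(|y|>s)=C_ys^{-\alpha}$ with $8/3<\alpha\le10/3$. A change of variable shows that $\chi_p$ equals a constant times $(C_yu^{\alpha/2-1}-C_xv^{\alpha/2-1})p^{1-\alpha/2}$, up to $O(p^{-1})$. When the bracket is $O(p^{-1})$ the classical centering is correct, although neither variable is in $\cT_{10/3}$.
\end{rmk}

\begin{rmk}
As in \cite{HPZ}, the case $d_1=1$ is excluded. For $d_1<1$ and $x\notin\cT_4$ we prove that the Tracy-Widom law fails, but we do not determine the limit. Only real entries are considered.
\end{rmk}

\section{Application}

Suppose that we observe $\Sigma_1^{1/2}\X$ and $\Sigma_2^{1/2}\Y$, with invertible $\Sigma_1,\Sigma_2$, and test $\Sigma_1=\Sigma_2$. Under this hypothesis the roots computed from the data are those of (\ref{det}). Roy's test rejects when $(\lambda_1-\mu_{J,p})/\sigma_{J,p}$ exceeds a quantile of $F_1$, and Theorem \ref{t2} says exactly when it has the nominal asymptotic size at every level.

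The failure can be complete. If $d_1>1$ and $x,y$ are standardized Student variables with three degrees of freedom, then $\chi_p$ is positive and of order $p^{-1/2}$. By Theorem \ref{t1}(ii) the size tends to one. In contrast, by Theorem \ref{t1}(iii), the statistic $(\lambda_1-\lambda_2)/\sigma_{J,p}$ has the null limit $\fa_1-\fa_2$ for all laws with finite variance when $d_1>1$. No tail parameter has to be estimated. Tests based on edge gaps were used for factor models by Onatski \cite{On}.

\section{Proof of Theorems \ref{t1}--\ref{t3}}

An event holds with high probability if its complement has probability at most $p^{-D}$ for every $D$ and all large $p$. We write $\xi\prec\phi$, or $\xi=O_\prec(\phi)$, if $|\xi|\le p^\ep\phi$ with high probability for every $\ep>0$, uniformly in all parameters. For a matrix, $A=O_\prec(\phi)$ means $\bv^*A\bw\prec\phi$ for deterministic unit vectors. The operator, Frobenius and maximal entry norms are $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$, and $\circ$ is the entrywise product. On $\mathbb C^3$ we use the maximum norm, and $\one=(1,1,1)$.

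\subsection{Two key lemmas}

Split $N=p+m+n$ indices into blocks $I_0,I_1,I_2$ of sizes $n_0=p$, $n_1=m$, $n_2=n$, with coordinate projections $P_k$. Put
\[
\Omega(h)=\sum_{k=0}^2h_kP_k,\qquad
\mathcal L(Z_1,Z_2)=\begin{pmatrix}0&Z_1&Z_2\\ Z_1^*&0&0\\ Z_2^*&0&0\end{pmatrix},\qquad
H(h)=\frac{\mathcal L(\Y,\X)}{\sqrt p}+\Omega(h),
\]
and $h(\theta)=(0,\theta,-1)$. By Schur's formula, for $\theta>0$ the matrix $H(h(\theta))$ is singular exactly when $\lambda=1/\theta$ solves (\ref{det}).

\begin{deff}
Suppose that $p^{-1/2}\mathcal L(\Y,\X)=T+W$, where $T=\mathcal L(T_1,T_2)$ is deterministic, $W=\mathcal L(W_1,W_2)$, and the entries of $W_1,W_2$ are independent and centered with $\E|\sqrt pW_{ij}|^q\le C_q$ for all $q$. Write the matrix $\bs=(s_{ij})=(\E W_{ij}^2)$ as $\bar\bs+\tilde\bs$, where $\bar\bs$ equals a constant $s_k/p$ on $I_0\times I_k$ and $I_k\times I_0$, $k=1,2$, and vanishes elsewhere. The model is \emph{$\delta$-admissible} if
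\[
s_{ij}\le2/p,\qquad |s_k-1|\le\delta,\qquad \|\tilde\bs\|\le\delta p^{-1/2},\qquad \|T\|_F\le\delta\sqrt p,
\]
and, when $d_1<1$, also $\|T_2\|\le\delta$.
\end{deff}

No bound on $\|T\|$ beyond $\|T\|\le\|T\|_F$ is required. Let $\theta_0=0$ if $d_1>1$. If $d_1<1$, let $\theta_0$ be a small positive constant, chosen in Section 4.2 in terms of $d_1,d_2$. The constants $C,c$ and those in $O(\delta)$ do not depend on $\delta$ or on the level $K$ below.

\begin{lem}\label{key1}
Let $\delta$ be small. For every sequence of $\delta$-admissible models there are numbers $\hat\mu$ and $\hat\sigma=\sigma_p(1+O(\delta))$, defined in (\ref{hat}), such that the $k$ largest roots $\lambda_j'$ of (\ref{det}) in $(0,1/\theta_0)$ satisfy
\[
\hat\sigma^{-1}(\lambda'_j-\hat\mu)_{j\le k}\to(\fa_j)_{j\le k}\quad\text{in distribution.}
\]
If $T=0$, $\tilde\bs=0$ and $s_1=s_2=1$, then $\hat\mu=\mu_p$ and $\hat\sigma=\sigma_p$.
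\end{lem}

Theorem \ref{t3} follows from the last sentence and (\ref{equiv}).

Under Condition \ref{c1}, fix a large $K$ and let $\check y=\E[y\mid yI(|y|>K)]$. Thus $\check y=y$ if $|y|>K$, and $\check y$ is a constant otherwise. Define $\check x$ likewise, and let $T_1=(\check Y_{ij}/\sqrt p)$ and $T_2=(\check X_{ij}/\sqrt p)$. Given $T$, the entries of $W$ are independent, centered and bounded by $2K/\sqrt p$. We take $\bs$ to be their conditional variance matrix and $\bar\bs=\E\bs$, so that $s_1=1-\E\check y^2$ and $s_2=1-\E\check x^2$. Now $\hat\mu$ is a function of $T$. With sums running over matrix entries, set
\[
J_p=\frac1m\sum_{t\in T_1}(1-\E)\frac{t^2}{1+ut^2}-\frac{I(d_1>1)}n\sum_{t\in T_2}(1-\E)\frac{t^2}{1+vt^2}.
\]

\begin{lem}\label{key2}
Under the assumptions of Theorem \ref{t1}, fix a small $\delta$ and then a large $K$. With probability tending to one, the conditional model given $T$ is $\delta$-admissible. There are nonrandom $\bar\mu=\mu_p+o(1)$ such that, on this event,
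\[
\hat\mu=\bar\mu-\mu_pJ_p+\delta Z_p+o_P(\sigma_p+\tau_p),\qquad \E Z_p^2\le C(\sigma_p+\tau_p)^2 .
\]
If $x,y\in\cT_{8/3}$, then $\bar\mu=\mu_p(1+\chi_p)+o(\sigma_p)$.
\end{lem}

We record two auxiliary facts. First,
\begin{equation}\label{tails}
p\,\PP(|y|>\sqrt p)\le p^{-1}\E\min(y^4,p^2)\le\E\min(y^4/p,y^2).
\end{equation}
For $2<\alpha<4$, each of these three quantities is $o(p^{1-\alpha/2})$ if and only if $y\in\cT_\alpha$. Indeed, this bound on the first one implies $y\in\cT_\alpha$, and integrating the tail then bounds the third.

Second, let $A$ be a symmetric $N\times N$ matrix with independent centered entries bounded by $b_*$, whose variances sum to at most $b_0^2$ in each row. By \cite[Corollary 3.12 and Remark 3.13]{BvH},
\begin{equation}\label{bvh}
\PP(\|A\|\ge Cb_0+s)\le N\exp(-cs^2/b_*^2).
\end{equation}

\begin{lem}\label{trunc}
Let $\xi\in\cT_4$ be centered, and let $Z$ be a $p\times n$ matrix of i.i.d.\ copies of $\xi/\sqrt p$. Truncating and centering its entries gives a matrix $Z'$ whose entries are uniformly $o(1)$ and have variance $p^{-1}\E\xi^2+o(p^{-2})$, such that $\|Z-Z'\|\le1/p$ with probability tending to one. For each $\delta'>0$, $\|Z'\|\le C(\E\xi^2)^{1/2}+\delta'$ with high probability.
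\end{lem}

\begin{proof}
Truncate $\xi$ at $\ep_p\sqrt p$, where $\ep_p\to0$ so slowly that $\ep_p\ge p^{-1/20}$ and $\sup_{s\ge\ep_p\sqrt p}s^4\PP(|\xi|>s)=o(\ep_p^4)$. With probability tending to one no entry is removed. The mean and variance of $\xi$ change by $o(p^{-3/2})$ and $o(p^{-1})$. This gives the first assertions.

Split $\xi$ again at $p^{2/5}$. The centered lower part is bounded by (\ref{bvh}). The mean of the upper part contributes $o(1)$ to the norm. An upper entry is nonzero with probability at most $p^{-8/5}$. So with probability $1-O(p^{-D})$ every row and column has at most $C_D$ of them, and their matrix has norm at most $C_D\ep_p$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

If $d_1<1$, the smallest eigenvalue of $\Y\Y^*/m$ converges in probability to $(1-\sqrt{d_1})^2$ under Condition \ref{c1}, by Tikhomirov \cite{Tik}. Together with Lemma \ref{trunc}, this lets us choose $\theta_0<\frac12\lim\mu_p^{-1}$ so that $\PP(\lambda_1<1/\theta_0)\to1$. In both cases, therefore, $\lambda_j'=\lambda_j$ with probability tending to one.

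Fix $\delta$ and $K$ as in Lemma \ref{key2}. Lemma \ref{key1} holds along every admissible sequence, hence uniformly over admissible values of $T$. So $\hat\sigma^{-1}(\lambda_j-\hat\mu)_{j\le k}$ converges to $(\fa_j)_{j\le k}$ and is asymptotically independent of $J_p$. Taking differences and letting $\delta\to0$ proves (iii).

The summands of $J_p$ are independent and $O(1/p)$. Since $\check y=y$ for $|y|>K$, and likewise for $x$, the standard deviation of $\mu_pJ_p$ is $\tau_p+O_K(1/p)$. Pass to a subsequence on which $\tau_p/(\sigma_p+\tau_p)$ converges. If the limit is zero, $J_p=o_P(\sigma_p)$. Otherwise $\mu_pJ_p/\tau_p$ converges to $\mathcal N$ by Lindeberg's theorem.

The term $\delta Z_p$ and the error from replacing $\hat\sigma$ by $\sigma_p$ exceed $\sqrt\delta(\sigma_p+\tau_p)$ with probability at most $C\delta+o(1)$. The variables $(\sigma_p\fa_1+\tau_p\mathcal N)/(\sigma_p+\tau_p)$ have uniformly bounded densities. Hence, with $c_p=\bar\mu$, the upper limit of the left side of (\ref{main}) is at most $C\sqrt\delta$. A diagonal choice of the centering along a sequence $\delta\to0$ proves (i).

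Finally,
\begin{equation}\label{tausize}
1+p^2\tau_p^2\asymp\E\min(y^4,p^2)+I(d_1>1)\,\E\min(x^4,p^2).
\end{equation}
Part (ii) follows from (\ref{tails}), (\ref{tausize}) and the last assertion of Lemma \ref{key2}, which holds for every $\delta$. \qed

\subsection{Proof of Theorem \ref{t2}}

Let $d_1<1$ and $x\notin\cT_4$. For each fixed $A$ we have $\limsup p^2\PP(|x|>A\sqrt p)>0$. Along a subsequence, with probability bounded below, some row of $\X$ has squared norm at least $A^2p$. Take the first such row. By independence and Markov's inequality, the same row of $\Y$ has squared norm at most $2m$ with conditional probability at least $1/2$. Since $\Y\Y^*$ is invertible with probability tending to one, the Rayleigh quotient gives $\limsup\PP(\lambda_1\ge A^2p/(2m))>0$. As $A$ is arbitrary, (\ref{TW}) fails for every bounded $c_p$.

In all other cases Theorem \ref{t1} applies. If $\tau_p/\sigma_p\to\infty$ along a subsequence, no translate of $\lambda_1/\sigma_p$ is tight. If the ratio has a finite positive limit along a subsequence, every limit law of such a translate has larger variance than $F_1$. Thus (\ref{TW}) holds for some $c_p$ exactly when $\tau_p=o(\sigma_p)$. By (\ref{tails}) and (\ref{tausize}), this is the stated condition with exponent $8/3$.

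By Theorem \ref{t1}(ii) and (\ref{equiv}), the choice $c_p=\mu_{J,p}$ is then correct exactly when $\chi_p=o(p^{-2/3})$. Each expectation in (\ref{chi}) is comparable with the third quantity in (\ref{tails}) for the corresponding variable. If $d_1>1$ and the laws agree, then
\[
\chi_p=(u-v)\,\E\frac{py^4}{(p+uy^2)(p+vy^2)}
\]
is comparable with the second. Taking $\alpha=10/3$ finishes the proof. \qed

\section{Proof of (\ref{equiv}) and the deterministic edge}

\subsection{Proof of (\ref{equiv})}

Direct substitution gives
\begin{equation}\label{uv}
au+bv=au^2+bv^2=1,\qquad\text{hence}\qquad au(u-1)=bv(1-v).
\end{equation}
Omitting the corrections $1/2$ and $1$ changes $\mu_{J,p}$ and $\sigma_{J,p}$ by factors $1+O(p^{-1})$. After this omission, and with $\ell=a+b-1$, the addition formula gives for either sign of $m-p$
\[
\mu_{J,p}=\Big(\frac{\sqrt a+\sqrt{b\ell}}{\sqrt b-\sqrt{a\ell}}\Big)^2=\mu_p,\qquad
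\sin\vartheta_1\sin\vartheta_2=\frac{4\sqrt{ab\ell}}{(a+b)^2}.
\]
Moreover $\sin^2(\vartheta_1+\vartheta_2)=4\mu_p/(1+\mu_p)^2=4abu^2v^2$. Hence $(\mu_{J,p}/\sigma_{J,p})^3=p^2abu^2v^2\sqrt{ab\ell}$. This equals $(\mu_p/\sigma_p)^3$, because $u-v=\sqrt{\ell/(ab)}$ and $1-v=u\sqrt{a\ell/b}$. \qed

\subsection{The limiting equation}

For $g,f\in\mathbb C^3$ and an $N\times N$ matrix $A$, put
\[
\av{A}=(n_k^{-1}\tr P_kA)_{k=0,1,2},\qquad [f,g]=f_0g_0+af_1g_1+bf_2g_2,
\]
and $Sg=(as_1g_1+bs_2g_2,\,s_1g_0,\,s_2g_0)$. The map $S$ is symmetric for $[\cdot,\cdot]$. Let $S^\circ$ be $S$ with $s_1=s_2=1$, and let $F^\circ(\omega)=\omega+S^\circ(1/\omega)$, where the inverse is taken in each coordinate.

Let $u'$ increase from $\min(1,1/a)$ to $u$, and set $v'=(1-au')/b$ and
\begin{equation}\label{curve}
g=\Big(\frac{v'}{1-v'},\,-\frac{u'(1-v')}{v'},\,v'-1\Big),\qquad \theta=\frac{v'(u'-1)}{u'(1-v')} .
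\end{equation}
Then $-g_0g_1=u'$, $-g_0g_2=v'$ and $F^\circ(1/g)=h(\theta)$. The convex function $au'^2+bv'^2$ starts below $1$ and ends at $1$. Hence, in the interior,
\[
\frac{d\log\theta}{du'}=\frac{1-au'^2-bv'^2}{bu'(u'-1)v'(1-v')}>0 .
\]
By (\ref{uv}), $\theta$ increases from $0$ to $\theta_*=1/\mu_p$. We keep the part $\theta\in[\theta_0,\theta_*]$ and write $\omega^\circ(\theta)=1/g$ and $\omega_*=\omega^\circ(\theta_*)$. On this curve all coordinates are bounded away from $0$ and $\infty$.

Eliminating $\omega_1,\omega_2$ from $F^\circ(\omega)=\zeta$ leaves one equation for $\xi=\omega_0$:
\[
\Phi^\circ(\xi,\zeta):=\xi-\zeta_0+\frac a{\zeta_1-1/\xi}+\frac b{\zeta_2-1/\xi}=0 .
\]
Along the curve,
\begin{equation}\label{fold}
\nabla_\zeta\Phi^\circ=-(1,ag_1^2,bg_2^2),\qquad \partial_\xi\Phi^\circ=1-au'^2-bv'^2,\qquad
\partial_\xi^2\Phi^\circ\big|_{\theta=\theta_*}=-2bv^2(u-v)<0 .
\end{equation}

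\subsection{The equation of an admissible model}

Let $R(\omega)=(T+\Omega(\omega))^{-1}$. For $\omega$ on the curve, multiply $T+\Omega(\omega)$ by $\Omega(\operatorname{sgn}\omega)$. If $d_1>1$, the sign of $\omega_0$ is opposite to those of $\omega_1$ and $\omega_2$. The symmetric part of the product is then $\sum_k|\omega_k|P_k$, whatever $T$ is. If $d_1<1$, the signs of $\omega_0$ and $\omega_1$ are opposite, and the symmetric part is $\sum_k|\omega_k|P_k+O(\|T_2\|)$. Therefore
\begin{equation}\label{Rb}
\|R(\omega)\|\le C,\qquad \|R(\omega)-\Omega(1/\omega)\|_F\le C\|T\|_F
\end{equation}
on a fixed complex neighborhood $\mathcal U$ of the curve. This holds for every $T$ if $d_1>1$, and whenever $\|T_2\|\le c$ if $d_1<1$. It explains why only one of the two cases needs a fourth order tail condition.

For a complex symmetric matrix $A$ let $\tilde{\mathcal S}(A)$ be the diagonal matrix with entries $\sum_j\tilde s_{ij}A_{jj}$. Then
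\[
\mathcal S(A):=\E[WAW]=\Omega(S\av A)+\tilde{\mathcal S}(A)+\bs\circ A .
\]
The last two terms together have Frobenius norm at most $2\delta p^{-1/2}\|A\|_F$. By contraction in a ball $\|\mathcal E\|_F\le C\delta$, the system
\begin{equation}\label{Mdef}
M(\omega)=(T+\Omega(\omega)-\mathcal E)^{-1},\qquad \mathcal E=\tilde{\mathcal S}(M)+\bs\circ M
\end{equation}
has a symmetric solution that is analytic on $\mathcal U$ and real for real $\omega$. It satisfies $\|M\|\le C$ and $\|M-R\|_F\le C\delta$. Define
\[
F(\omega)=\omega+S\av{M(\omega)} .
\]
By (\ref{Rb}), $F=F^\circ+O(\delta)$. After shrinking $\mathcal U$, Cauchy's formula gives the same for derivatives, and shows that the derivatives of $\mathcal E$ are bounded in Frobenius norm. If $F(\omega)=\zeta$, then $M=M(\omega)$ solves
\begin{equation}\label{MDE}
M^{-1}=T+\Omega(\zeta)-\mathcal S(M).
\end{equation}
For $\zeta=h-i\eta\one$, with $h$ real and $\eta>0$, an equation of this form with a positivity preserving $\mathcal S$ has exactly one solution with $\im M\ge0$; see \cite[Lemma 1.4]{HKR}.

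We choose small constants in the order $r_0\gg r\gg\delta$. Let $\mathcal D$ be the set of $\zeta=h-i\eta\one$ such that $0\le\eta\le r$ and $h\in\mathbb R^3$ is within $r$ of $h([\theta_0,\theta_*])$. We say that $h$ is near the edge if $|h-h(\theta_*)|\le r_0$.

\begin{lem}\label{stab}
Near the edge there is a real analytic function $E(h)$ with $E(h+s\one)=E(h)+s$, $\partial_kE\asymp1$ and $E(h(\theta_*))=O(\delta)$, for which the following holds. Put $\sd=(|E(h)|+\eta)^{1/2}$ near the edge and $\sd=1$ elsewhere. Put $\varrho=\sd$ if $h$ is near the edge and $E(h)\ge0$, and $\varrho=\eta/\sd$ otherwise. Then $F(\omega)=\zeta$ has a continuous solution $\omega(\zeta)$ on $\mathcal D$ with these properties.
\begin{itemize}
\item[(i)] It is H\"older continuous of order $1/2$, and $-\im\omega_k(\zeta)\asymp\varrho$. The matrix $M_\zeta=M(\omega(\zeta))$ satisfies $0\le\im M_\zeta\le C\varrho$.
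\item[(ii)] If $\Lambda=|\omega-\omega(\zeta)|\le r_0$ and $\iota=F(\omega)-\zeta$, then
\begin{equation}\label{dich}
\sd\Lambda\le C(|\iota|+\Lambda^2),\qquad \Lambda^2\le C(|\iota|+\sd\Lambda).
\end{equation}
\item[(iii)] Fix $h$, and let $\omega$ in (ii) depend continuously on $\eta\in[\eta_1,r]$, with $\Lambda\le c\,\sd$ at $\eta=r$. If $|\iota|\le\varpi(\eta)$, where $\varpi/\sd^2$ is continuous and nonincreasing, then $\Lambda\le C\min(\varpi/\sd,\sqrt\varpi)$ throughout.
\end{itemize}
\end{lem}

\begin{proof}
The Jacobian of $(F_1,F_2)$ in $(\omega_1,\omega_2)$ is $I+O(\delta)$. Eliminating these variables gives an equation $\Phi(\xi,\zeta)=0$ with $\Phi=\Phi^\circ+O(\delta)$. Away from the edge, (\ref{fold}) and the implicit function theorem give an analytic solution near $\omega^\circ(\theta)$. By (\ref{fold}), the derivative of $\omega(h-z\one)$ in $z$ has negative coordinates at $z=0$. This proves the assertions on $\omega(\zeta)$ in (i), and also (ii), in that region.

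Near the edge, (\ref{fold}) and Taylor's formula at the critical point in $\xi$ give
\[
\Phi(\xi,\zeta)=\kappa(\zeta)-Q(\xi,\zeta)^2 .
\]
Here $\kappa$ and $Q$ are analytic and real at real points, where $-\partial_\xi Q\asymp1$ and $-\partial_k\kappa\asymp1$. Define $E(h)$ by $\kappa(h-E(h)\one)=0$, and define $\omega(\zeta)$ by $Q=\sqrt\kappa$, with the principal root. On the overlap of the two regions this is the root continued from $\partial_\xi\Phi>0$, so the definitions agree. We have $|\kappa|\asymp\sd^2$, $\im\kappa\asymp\eta$ and $\im\sqrt\kappa\asymp\varrho$. Each $\omega_k$ is an analytic function of $(Q,\zeta)$ with negative $Q$-derivative at real points. As $\eta\le C\sqrt{r_0}\,\varrho$, we obtain $-\im\omega_k\asymp\varrho$. For $\omega$ as in (ii), put $q=Q(\omega_0,\zeta)-\sqrt\kappa$. Then
\[
q^2+2q\sqrt\kappa=O(|\iota|),\qquad c|q|\le\Lambda\le C(|q|+|\iota|),
\]
which gives (\ref{dich}).

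At $\eta=r$ we have $\im M_\zeta^{-1}\le-cr+C\delta<0$, so $\im M_\zeta>0$. By (\ref{MDE}), $\im M_\zeta\ge0$ implies $\im M_\zeta^{-1}\le-\eta$, and hence $\im M_\zeta>0$ if $\eta>0$. Positivity therefore persists as $\eta$ decreases. The upper bound holds because $M(\omega)$ is Lipschitz and real at real points.

For (iii), the set where $\varpi\le c\,\sd^2$ is an interval ending at $r$, possibly empty. On it, the first inequality of (\ref{dich}) forces $\Lambda\le2C\varpi/\sd$ or $\Lambda\ge\sd/(2C)$, and continuity selects the first alternative. On its complement the second inequality gives $\Lambda\le C\sqrt\varpi$.
\end{proof}

Define $\hat\theta=\theta_*+O(\delta)$ by $E(h(\hat\theta))=0$. Put $\hat h=h(\hat\theta)$, $\hat\omega=\omega(\hat h)$ and $\hat M=M(\hat\omega)$. The Jacobian $F'(\hat\omega)$ has rank two. Let $e$ span its kernel, and let $f=\partial_e\av M$ at $\hat\omega$, so that $e=-Sf$.

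The maps $A\mapsto MAM$ and $A\mapsto\tilde{\mathcal S}(A)+\bs\circ A$ are symmetric for the form $\tr A_1A_2$. Differentiating (\ref{Mdef}) thus shows that the Jacobian of $\av M$ is symmetric for $[\cdot,\cdot]$. Consequently
\begin{equation}\label{null}
[f,F'(\hat\omega)g]=0\quad\text{for all }g\in\mathbb C^3 .
\end{equation}
We normalize $e$ by $[f,\one]=1$. On the surface $E=0$ the function $\omega(h)$ is smooth. Differentiating $F(\omega(h))=h$ there shows that $[f,\cdot]$ vanishes on the tangent space at $\hat h$. Hence
\[
q_k:=\partial_kE(\hat h)=n_kf_k/p .
\]
We can now define the constants of Lemma \ref{key1}:
\begin{equation}\label{hat}
B=\Omega(Sf),\qquad \gamma^3=-\frac1p\tr(B\hat M)^3,\qquad \hat\mu=\frac1{\hat\theta},\qquad \hat\sigma=\frac{\gamma p^{-2/3}}{q_1\hat\theta^2}.
\end{equation}

If $T=0$, $\tilde\bs=0$ and $s_1=s_2=1$, then $M=\Omega(1/\omega)$ and $F=F^\circ$. With $g=1/\omega_*$ we get $f=f_0(1,g_1^2,g_2^2)$ and $Sf=f_0(g_0^{-2},1,1)$, where $f_0>0$. By (\ref{uv}) and (\ref{curve}),
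\begin{equation}\label{explicit}
\begin{gathered}
\gamma^3=\frac{f_0^3}{g_0^3}(au^3+bv^3-1)=\frac{f_0^3b(1-v)^4(u-v)}{v^2},\\
a(f_0g_1+g_0f_1)=-b(f_0g_2+g_0f_2)=q_1\theta_*=f_0b(1-v)^2 .
\end{gathered}
\end{equation}
Thus $\hat\mu=\mu_p$ and $\hat\sigma=\sigma_p$ in this case. In general $\hat\omega,f,q_1,\gamma$ differ from these values by $O(\delta)$, by (\ref{fold}) and (\ref{Rb}). So $\gamma\asymp1$ and $\hat\sigma=\sigma_p(1+O(\delta))$.

We shall also need the effect of a perturbation on the edge. The pair $(\hat\omega_0,\hat\theta)$ solves $\Phi=\partial_\xi\Phi=0$, a nondegenerate system by (\ref{fold}). If a small analytic map $\iota$, real at real points, is added to $F$ on a fixed ball around $\omega_*$, then $(\hat\omega,\hat\theta)$ moves by $O(\sup|\iota|)$. Pairing the equation $F(\omega)+\iota(\omega)=h(\theta)$ with $f$ and using (\ref{null}), we find that the change of $\hat\theta$ is
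\begin{equation}\label{pert}
[f,\iota(\hat\omega)]/q_1+O(\sup|\iota|^2).
\end{equation}

\section{Proof of Lemma \ref{key1}: The conditional Tracy-Widom law}

For $\zeta\in\mathcal D$ with $\eta\ge p^{-3/4}$, define
\begin{gather*}
G=(H(h)-i\eta)^{-1},\qquad \Pi=WG+\big(\Omega(S\av G)+\tilde{\mathcal S}(G)\big)G,\\
\tilde\omega=\zeta-S\av G,\qquad \Lambda=|\tilde\omega-\omega(\zeta)|,\qquad \Psi=\sqrt{\frac\varrho{p\eta}}+\frac1{p\eta}.
\end{gather*}
When $\tilde\omega\in\mathcal U$, put
\[
\Delta=G-M(\tilde\omega),\qquad \iota=F(\tilde\omega)-\zeta=-S\av\Delta .
\]
In this section $A$ denotes a deterministic matrix of bounded norm. The functions we estimate have polynomially bounded Lipschitz constants in $\zeta$ and $\omega$. By a union bound on a net, bounds at fixed values of these parameters therefore hold at all values simultaneously.

\begin{thm}[Local law]\label{local}
Uniformly on this domain, $G-M_\zeta=O_\prec(\Psi)$ and $\Lambda\prec(p\eta)^{-1}$. Moreover,
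\begin{equation}\label{avg}
\frac1p\tr A\Pi\prec\Psi^2,\qquad \frac1p\tr A\Delta=-\frac1p\tr AM(\tilde\omega)\Pi+O_\prec(p^{-1/2}\Psi)\prec\Psi^2 .
\end{equation}
\end{thm}

\subsection{Local law}

We use the following result of He, Knowles and Rosenthal \cite[Theorem 1.5, in the form of Propositions 3.1 and 3.2]{HKR}. It requires only that the upper triangular entries of $W$ be independent and centered, with $\E|\sqrt NW_{ij}|^q\le C_q$. The deterministic part is arbitrary. Suppose the solution $M_\zeta$ of (\ref{MDE}) with nonnegative imaginary part has bounded norm, and $G-M_\zeta=O_\prec(\phi)$ for a deterministic $\phi\in[N^{-1},N^{1/50}]$, where $\eta\ge N^{-4/5}$. Then
\begin{equation}\label{hkr}
\Pi=O_\prec(\psi),\qquad \frac1p\tr A\Pi\prec\psi^2,\qquad \psi=(1+\phi)^3\sqrt{\frac{\|\im M_\zeta\|+\phi+\eta}{p\eta}} .
\end{equation}
By Lemma \ref{stab}(i) we may replace $\|\im M_\zeta\|+\eta$ by $\varrho$. Note that $\psi\ge cp^{-1/2}$.

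\emph{Step 1: the equation for $\Delta$.} The definition of $G$ gives
\begin{equation}\label{id0}
(T+\Omega(\tilde\omega))G=I-\Pi+\tilde{\mathcal S}(G)G .
\end{equation}
If $\Lambda\le r_0$, then with $M=M(\tilde\omega)$ this becomes
\begin{equation}\label{id1}
\Delta=M\tilde{\mathcal S}(\Delta)G-M\Pi-M(\bs\circ M)G .
\end{equation}
Assume $G-M_\zeta=O_\prec(\phi)$, and work on the event $\Xi=\{\Lambda\le r_0,\ \|\Delta\|_\infty\le1\}$. Since $\|\bs\circ M\|_F\le Cp^{-1/2}$, the last two terms of (\ref{id1}) are $O_\prec(\psi)$; here we use a net in $\omega$. Also $\|\tilde{\mathcal S}(\Delta)\|_F\le C\delta\|\Delta\|_\infty$. So for unit vectors,
\begin{equation}\label{hole}
|\bv^*M\tilde{\mathcal S}(\Delta)G\bw|\le C\delta\|\Delta\|_\infty\|G\bw\|_\infty\le C\delta\|\Delta\|_\infty(1+\|\Delta\bw\|_\infty).
\end{equation}
Taking both vectors to be coordinate vectors gives $\|\Delta\|_\infty\prec\psi$. Taking only $\bv$ to be one gives $\|\Delta\bw\|_\infty\prec\psi$. It follows that $\Delta=O_\prec(\psi)$ on $\Xi$.

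For traces we have
\[
|\tr AM\tilde{\mathcal S}(\Delta)G|\le\sqrt N\,\|\tilde{\mathcal S}(\Delta)\|_F\max_i|(GAM)_{ii}|\prec\sqrt p\,\psi .
\]
The identity $\|G\|_F^2=\eta^{-1}\im\tr G$ gives $\|G\|_F\prec p\psi$, so $\tr AM(\bs\circ M)G\prec\sqrt p\,\psi$. Hence, on $\Xi$,
\begin{equation}\label{step1}
\frac1p\tr A(\Delta+M\Pi)\prec p^{-1/2}\psi,\qquad |\iota|\prec\psi^2 .
\end{equation}

\emph{Step 2: the initial scale.} At $\eta=r$ we have $\|G\|\le1/r$, and (\ref{hkr}) applies with $\phi=1$. Take block traces in (\ref{id0}). With high probability, $g=\av G$ satisfies
\[
g_k(\zeta-S^\circ g)_k=1+O(\delta/r^2),\qquad \im g_k\ge0,\qquad |g|\le C/r .
\]
So does $\av{M_\zeta}$. The exact system has a unique solution with $\im g_k\ge0$, by the uniqueness statement after (\ref{MDE}). By compactness, $\Lambda$ is as small as we wish if $\delta$ is small. Now (\ref{id1}) and the first inequality of (\ref{hole}), with $\|G\bw\|_\infty\le1/r$, give $\|\Delta\|_\infty\prec\psi$. So $\Xi$ holds at $\eta=r$ with high probability.

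\emph{Step 3: smaller scales.} Fix $h$ and suppose $G=O_\prec(1)$ for $\eta\ge\eta_0$. For $\eta<\eta_0$ the resolvent identity and the spectral theorem give
\[
|\bv^*(G(\eta)-G(\eta_0))\bw|\le\frac{\eta_0^2}\eta\|G(\eta_0)\bv\|\,\|G(\eta_0)\bw\|\prec\frac{\eta_0}\eta .
\]
Thus Step 1 applies with $\phi=p^{1/100}$ down to $\eta=\max(\eta_0p^{-1/100},p^{-3/4})$. With high probability, on this whole range, $\Xi$ implies $\|\Delta\|_\infty+|\iota|\le p^{-1/20}$. As $\eta$ decreases from $r$, Lemma \ref{stab}(iii) gives $\Lambda=o(1)$ for as long as $\Xi$ holds. By continuity $\Xi$ never fails, and so $G=O_\prec(1)$ on the larger range. After a bounded number of repetitions we reach $\eta=p^{-3/4}$.

\emph{Step 4: the optimal bound.} Suppose $G-M_\zeta=O_\prec(\varrho+(p\eta)^{-\alpha})$ on the whole domain, with $0\le\alpha<1$. Step 3 gives this for $\alpha=0$. By (\ref{step1}), Lemma \ref{stab}(iii) applies with $\varpi=p^\ep(\sd+(p\eta)^{-\alpha})/(p\eta)$. It yields $\Lambda\prec(p\eta)^{-(1+\alpha)/2}$. Since $G-M_\zeta=O_\prec(\psi+\Lambda)$, the hypothesis holds with $(1+\alpha)/2$ in place of $\alpha$. By iteration we may take $\phi=\varrho+(p\eta)^{-1}$, and $\Lambda\prec(p\eta)^{-1}$. Then $\psi\asymp\Psi$, and Theorem \ref{local} follows from (\ref{hkr}) and (\ref{step1}). \qed

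\subsection{Eigenvalues and eigenvectors near the edge}

\begin{lem}\label{gap}
Fix a small $\ep>0$. With high probability, $H(h)$ is invertible for all real $h\in\mathcal D$, except possibly those near the edge with $E(h)>-p^{-2/3+\ep}$.
\end{lem}

\begin{proof}
Take $\eta=p^{-2/3}$. For the $h$ in question, $\sd\ge p^{-1/3+\ep/2}$, $\varrho\le p^{-1/3-\ep/2}$ and $\Psi\le2p^{-1/3}$. Theorem \ref{local} and (\ref{dich}) give $\Lambda\prec p^{-2/3}/\sd$. Hence
\[
p^{-1}\im\tr G\prec\varrho+\Lambda+\Psi^2\prec p^{-1/3-\ep/2}.
\]
An eigenvalue in $[-\eta,\eta]$ would make the left side at least $p^{-1/3}/2$. A net in $h$ completes the proof.
\end{proof}

The next lemma shows that each $P_k$ acts almost as a scalar on the span of the edge eigenvectors. Put $L=p^{-1/2}$.

\begin{lem}\label{que}
With high probability the following holds for all $|\theta-\hat\theta|\le L$. If $\bu$ is a unit vector in the spectral subspace of $H(h(\theta))$ for $[-L,L]$, then $|\bu^*P_k\bu-q_k|\le C\sqrt L$ for $k=0,1,2$.
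\end{lem}

\begin{proof}
Let $P=P_k-q_kI$ and $H_s=H(h(\theta))+sP=H(h_s)$ for $|s|\le\sqrt L$. The derivative of $E$ at $\hat h$ in the direction corresponding to $P$ vanishes, so $E(h_s)=O(L)$. Apply Lemma \ref{gap} to $h_s-\nu\one$. It shows that no $H_s$ has an eigenvalue $\nu\in[CL,r/2]$. The number $j$ of eigenvalues above $r/2$ is thus independent of $s$, and the $(j+1)$th largest eigenvalue is at most $CL$.

Let $\bw$ lie in the span of the top $j$ eigenvectors of $H_0$. For real $\alpha$,
\begin{align*}
(\alpha\bu+\bw)^*H_s(\alpha\bu+\bw)&\ge\alpha^2(s\,\bu^*P\bu-L)-2|s\alpha|\,\|\bw\|+(r/2-|s|)\|\bw\|^2\\
&\ge\alpha^2(s\,\bu^*P\bu-CL)+(r/4)\|\bw\|^2 .
\end{align*}
These vectors form a space of dimension $j+1$. The min-max principle gives $s\,\bu^*P\bu\le CL$. Take $s=\pm\sqrt L$.
\end{proof}

\subsection{Loop equations}

From now on $G(z)=(H(\hat h)-z)^{-1}$, which corresponds to $\zeta=\hat h-z\one$. Let $\nu_\alpha$ and $\bu_\alpha$ be the eigenvalues and real unit eigenvectors of $H(\hat h)$. Put $z=\gamma p^{-2/3}w$, $x_\alpha=p^{2/3}\nu_\alpha/\gamma$ and
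\[
\Theta(z)=\frac1p\tr(G(z)-\hat M),\qquad
\fs(w)=\gamma p^{1/3}\Theta(z)=\sum_\alpha\frac1{x_\alpha-w}-\gamma p^{-2/3}\tr\hat M .
\]
Write $\fs[w,w']=(\fs(w)-\fs(w'))/(w-w')$, extended analytically to $w=w'$.

\begin{lem}\label{loop}
Fix $l\ge0$ and a small $\ep>0$. Let $\mathcal F=\prod_{j=1}^l\fs(w_j)$, and let $\mathcal F_j$ be this product without its $j$th factor. Uniformly for $w,w_1,\dots,w_l$ in $\{|w|\le p^\ep,\ |\im w|\ge p^{-\ep}\}$,
\begin{equation}\label{loopeq}
\E\big[(\fs(w)^2-w+\fs'(w))\mathcal F\big]+2\sum_{j=1}^l\E\big[\partial_{w_j}\fs[w,w_j]\,\mathcal F_j\big]=O(p^{-1/24+C_l\ep}).
\end{equation}
\end{lem}

\begin{proof}
Write $O_*(\phi)$ for $O_\prec(p^{C_l\ep}\phi)$. Estimates extend to the lower half plane by conjugation. They also hold with $2\ep$ in place of $\ep$, so analytic error terms may be differentiated in $w$ by Cauchy's formula. All quantities whose expectations we take are deterministically bounded by a power of $p$.

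\emph{Step 1: expansion at the edge.} Theorem \ref{local} and Lemma \ref{stab} give $\Psi+|\tilde\omega-\hat\omega|=O_*(p^{-1/3})$ and
\begin{equation}\label{Feq}
F(\tilde\omega)-F(\hat\omega)=-z\one-S\av\Delta=O_*(p^{-2/3}).
\end{equation}
So $\tilde\omega-\hat\omega$ is a multiple of $e$ up to $O_*(p^{-2/3})$. Since $p^{-1}\tr\partial_eM=[f,\one]=1$, the multiple may be taken to be $\Theta$, by (\ref{avg}). Up to matrices of bounded Frobenius norm, $\partial_eM=\hat MB\hat M$ and $\frac12\partial_e^2M=\hat MB\hat MB\hat M$ at $\hat\omega$. Hence $\Theta=O_*(p^{-1/3})$ and
\begin{equation}\label{one}
\frac1p\tr B\hat MB(G-\hat M)=-\gamma^3\Theta+O_*(p^{-2/3}).
\end{equation}
Pair (\ref{Feq}) with $f$. By (\ref{null}) the left side is $-\gamma^3\Theta^2+O_*(p^{-1})$. By (\ref{avg}) the right side is $-z+p^{-1}\tr BM(\tilde\omega)\Pi+O_*(p^{-5/6})$. The analytic function $\omega\mapsto p^{-1}\tr BM(\omega)\Pi$ is $O_\prec(\Psi^2)$ on $\mathcal U$, so replacing $\tilde\omega$ by $\hat\omega$ costs $O_*(p^{-1})$. With $A=B\hat M$ we obtain
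\begin{equation}\label{quad}
\gamma p^{1/3}(w-\fs(w)^2)=\tr A\Pi+O_*(p^{1/6}).
\end{equation}

\emph{Step 2: integration by parts.} We have $\tr AWG=\sum_{i,j}W_{ij}(GA)_{ji}$. Regard $\varphi_{ij}=(GA)_{ji}\mathcal F$ as a function of $W_{ij}=W_{ji}$. Taylor's formula and the moment bounds give
\[
|\E W_{ij}\varphi_{ij}-s_{ij}\E\varphi_{ij}'|\le C'p^{-3/2}\,\E\sup_{|t|\le p^{-1/2+\ep}}|\varphi_{ij}''(t)|+O(p^{-10}).
\]
The entries of $G$ and $GA$ are $O_\prec(1)$. The $i$th column of $G$ has squared norm $\im G_{ii}/\im z=O_*(p^{1/3})$. Hence the first two derivatives of $\fs(w_j)$ in any entry are $O_*(p^{-1/3})$. Each term of the second derivative of $(GA)_{ji}$ contains a factor $G_{ij}$ or $(GA)_{ji}$.

By the resolvent identity, replacing $W_{ij}$ by $t$ changes entries by $O_*(p^{-1/2})$ and preserves the preceding bounds. The supremum is therefore $O_*(|G_{ij}|+|(GA)_{ji}|+p^{-1/3})$. Since $\|G\|_F=O_*(p^{2/3})$, the remainders sum to $O_*(p^{1/6})$.

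The first derivative of $(GA)_{ji}$ is $-G_{jj}(GA)_{ii}-G_{ji}(GA)_{ji}$, and its first term cancels the rest of $\tr A\Pi$. The derivative of $\fs(w')$ is $-2\partial_{w'}G(z')_{ij}$. Thus, with
\[
\mathcal K(w,w')=\sum_{i,j}s_{ij}(G(z)A)_{ji}G(z')_{ji},
\]
we have
\begin{equation}\label{ibp}
\E[\mathcal F\tr A\Pi]=-\E[\mathcal K(w,w)\mathcal F]-2\sum_{j=1}^l\E[\partial_{w_j}\mathcal K(w,w_j)\mathcal F_j]+O_*(p^{1/6}).
\end{equation}

\emph{Step 3: evaluation of $\mathcal K$.} Let $G^{\rm in}$ be the part of $G$ belonging to the eigenvalues in $[-L,L]$. Theorem \ref{local} gives $\im\tr G(iL)\prec p^{3/4}$. So there are $O_\prec(p^{1/4})$ such eigenvalues, and
\[
\|G-G^{\rm in}\|_F^2\le CL^{-1}\im\tr G(iL)\prec p^{5/4}.
\]
By the Cauchy-Schwarz inequality, replacing both resolvents in $\mathcal K$ by $G^{\rm in}$ costs $O_*(p^{-1+2/3+5/8})=O_*(p^{7/24})$.

For $|\nu_\beta|\le L$, Theorem \ref{local} at $\nu_\beta+ip^{-3/4}$ gives $\|\bu_\beta\|_\infty^2\le p^{-3/4}\max_i\im G_{ii}\prec p^{-1}$. The contribution of $\tilde\bs$ is therefore
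\[
\sum_{|\nu_\alpha|,|\nu_\beta|\le L}\frac{(\bu_\alpha\circ\bu_\beta)^*\,\tilde\bs\,((A^*\bu_\alpha)\circ\bu_\beta)}{(\nu_\alpha-z)(\nu_\beta-z')}
\prec p^{-3/2}p^{1/4}\|G(z)\|_F\|G(z')\|_F=O_*(p^{1/12}).
\]
Let $\bar s_{kk'}$ be the value of $\bar\bs$ on $I_k\times I_{k'}$. The contribution of $\bar\bs$ is
\[
\sum_{k,k'}\bar s_{kk'}\tr G^{\rm in}(z')P_kG^{\rm in}(z)AP_{k'} .
\]
By Lemma \ref{que}, replacing $P_k$ by $q_k$ costs $O_*(p^{1/12})$. Moreover $\sum_{k,k'}\bar s_{kk'}q_kP_{k'}=B/p$. Restoring the full resolvents and taking a divided difference in (\ref{one}), we get
\[
\mathcal K(w,w')=\frac1p\tr B\hat MB\,G(z)G(z')+O_*(p^{7/24})=-\gamma p^{1/3}\fs[w,w']+O_*(p^{7/24}).
\]
Insert this and (\ref{quad}) into (\ref{ibp}), and divide by $\gamma p^{1/3}$.
\end{proof}

\subsection{Universality}

The criterion of Bourgade and Huang \cite[Theorem 1.12]{BH}, for $\beta=1$, contains the following statement. Let $\fs(w)$ be $\sum_\alpha(x_\alpha-w)^{-1}$ plus a real constant, with finite moments of all orders. Suppose that for each $l\ge0$ the left side of (\ref{loopeq}) tends to zero, uniformly on compact subsets of $\mathbb C\setminus\mathbb R$. Then $\sum_\alpha\delta_{x_\alpha}$ converges in distribution, in the vague topology, to the Airy$_1$ process. Lemma \ref{loop} verifies the hypothesis.

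We must also exclude points that escape to the right. The first step is a second moment argument of the type used in \cite{BMP}. Fix $\ep$ so small that the error in (\ref{loopeq}) is $O(p^{-10\ep})$ for $l\le1$. Let $w=\xi+i\eta$ with $1\le\xi\le p^{\ep/2}$ and $\eta\asymp\xi^{1/3}$, and put $D=\fs(w)-\sqrt w$. Combine the equation for $l=0$ with the one for $l=1$, $w_1=\bar w$, so that $\mathcal F$ is replaced by $\bar D$, and take imaginary parts. Since $|\fs'|\le\im\fs/\eta$ and $\sum_\alpha|x_\alpha-w|^{-3}\le\im\fs/\eta^2$,
\[
\E[(\im\fs+\im\sqrt w)|D|^2]\le\E\big[\im\fs\,(|D|/\eta+2/\eta^2)\big]+O(p^{-9\ep}).
\]
Using $|D|/\eta\le|D|^2+\eta^{-2}$ we find
\[
\im\sqrt w\;\E|D|^2\le3\eta^{-2}\big(\im\sqrt w+(\E|D|^2)^{1/2}\big)+O(p^{-9\ep}).
\]
As $\eta\im\sqrt w\ge c$, this gives $\E|D|^2\le C\eta^{-2}$. Cauchy's formula then gives $\E|D'|\le C\eta^{-2}$ for $2\le\xi\le p^{\ep/2}/2$. The equation for $l=0$ now reads $\E D=-1/(4w)+O(\xi^{-7/6})$, so
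\[
\E\im\fs(\xi+i\eta)=\frac\eta{2\sqrt\xi}+O(\xi^{-7/6}).
\]
The leading term cancels in the combination
\[
\im\fs(\xi+i\eta)-\frac12\im\fs(\xi+2i\eta)=\sum_\alpha\frac{3\eta^3}{((x_\alpha-\xi)^2+\eta^2)((x_\alpha-\xi)^2+4\eta^2)} ,
\]
all of whose terms are positive. Hence the expected number of points in $[\xi,\xi+\xi^{1/3}]$ is $O(\xi^{1/3-7/6})$. Summing, the expected number in $[\xi_0,p^{\ep/3}]$ is $O(\xi_0^{-1/6})$. Lemma \ref{gap} excludes eigenvalues in $[\gamma p^{-2/3+\ep/3},r/2]$. If $\nu_1\ge\nu_2\ge\cdots$ now denote the eigenvalues of $H(\hat h)$ below $r/2$, we conclude that
\begin{equation}\label{nu}
\gamma^{-1}p^{2/3}(\nu_j)_{j\le k}\to(\fa_j)_{j\le k}\quad\text{in distribution.}
\end{equation}

It remains to pass from eigenvalues to roots. Let $L_1=p^{-2/3+\ep}$. By Lemma \ref{gap}, the following hold with high probability. The matrix $H(h(\theta))$ is invertible for $\theta_0\le\theta\le\hat\theta-L_1$. For $|\theta-\hat\theta|\le L_1$ no eigenvalue equals $r/2$, so the ordered eigenvalues $\nu_j(\theta)$ below $r/2$ are nondecreasing and $1$-Lipschitz there. All of them are negative at $\hat\theta-L_1$.

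For almost every $\theta$, $\nu_j'(\theta)=\bu^*P_1\bu$ for a corresponding unit eigenvector $\bu$. By Lemma \ref{que} this is $q_1+O(p^{-1/4})$ whenever $|\nu_j(\theta)|\le L$. In view of (\ref{nu}), the $j$th zero of $\det H(h(\theta))$ above $\theta_0$ is $\hat\theta-\nu_j/q_1+o_P(p^{-2/3})$. Taking reciprocals and using (\ref{hat}) proves Lemma \ref{key1}. \qed

\section{Proof of Lemma \ref{key2}: The random edge}

As $K\to\infty$, both $\E\check x^2$ and $\E\check y^2$ tend to zero. The entries of $p\tilde\bs$ are independent up to symmetry, centered and bounded by $2$, and have variance $O(K^{-2})$. Admissibility follows from the law of large numbers, (\ref{bvh}) and Lemma \ref{trunc}.

If $d_1<1$, we replace $T_2$ in the definition of $R$ by the matrix $T_2'$ of Lemma \ref{trunc}. With probability tending to one this changes $R$ by $O(1/p)$ in norm, which is negligible below. We also set $R=0$ if $\|T_2'\|>2\delta$. With high probability $\|T_2'\|\le\delta$, and deleting one entry changes this norm by $o(1)$. So this convention affects the expectations below only by $O(p^{-D})$. In both cases $\|R\|\le C$ now holds surely.

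Let $t_k$ be an entry of $T_k$ and put
\[
V=\frac1p+p\sum_{k=1}^2\E\min(t_k^4,1),\qquad \Upsilon=\frac1p+p\sum_{k=1}^2\E\min(t_k^4,t_k^2).
\]
Then $V\le\Upsilon\to0$. If $d_1<1$, the terms with $k=2$ are $O(p^{-1}\log p)$. By (\ref{tails}) and (\ref{tausize}),
\begin{equation}\label{Vb}
V/p\le C\tau_p^2+o(\sigma_p^2),\qquad\text{and}\qquad \Upsilon=o(p^{-1/3})\ \text{ if }x,y\in\cT_{8/3}.
\end{equation}
We work on a small fixed complex ball around $\omega_*$, which is shrunk whenever Cauchy's formula is used. Define
\[
\bar g(\omega)=\E\av{R(\omega)}=1/\omega+O(\delta),\qquad \bar U_k=-\bar g_0\bar g_k,\qquad \bar F(\omega)=\omega+S\bar g(\omega).
\]
The values $\bar U_1,\bar U_2$ are close to $u,v$, and $t_2=o(1)$ when $v<0$. Thus $|1+t_k^2\bar U_k|\ge c(1+t_k^2)$. The Jacobian of $\bar g$ is symmetric for $[\cdot,\cdot]$. So the construction at the end of Section 5 applies to $\bar F$ and gives $\bar\theta,\bar\omega,\bar e,\bar f,\bar q_1$. We set $\bar\mu=1/\bar\theta$.

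\subsection{Removing one entry}

Let $t=T_{ij}$ with $i\in I_0$ and $j\in I_k$. Let $R'$ be the resolvent with this entry set to zero; it is independent of $t$. Put
\[
\alpha=R'_{ii},\quad \beta=R'_{jj},\quad \rho=R'_{ij},\quad U=-\alpha\beta,\quad
\varsigma=|\alpha-\bar g_0|+|\beta-\bar g_k|+|\rho| .
\]
Let $\Gamma$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. The resolvent identity, and the fact that $R-R'$ has rank at most two, give
\begin{equation}\label{res}
\|R-R'+tR'\Gamma R'\|_F\le Ct^2,\qquad \|R-R'\|_F\le C\min(|t|,1).
\end{equation}

\begin{lem}\label{entry}
We have $\Var R_{ll}\le CV$ for every $l$, and $\Var\av R_k\le C/p$. Moreover,
\[
\E|\rho|^2\le C/p,\qquad \E\varsigma^2\le CV,\qquad \E U=\bar U_k+O(1/p).
\]
\end{lem}

\begin{proof}
The indices in each block are exchangeable and $\|R\|\le C$. So $\E|R_{ij}|^2$ and $\E\sum_l|R_{li}R_{lj}|^2$ are $O(1/p)$. The same holds for $R'$. Indeed, the event $|t|\le2p^{-1/2}$ has probability at least $1/2$ and is independent of $R'$, and on it $\|R-R'\|\le Cp^{-1/2}$.

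The Efron-Stein inequality and (\ref{res}) now give
\[
\sum_l\Var R_{ll}\le C\sum_{i,j}\big(p^{-1}\E t^2+\E\min(t^4,1)\big)\le CpV,\qquad \Var\tr P_kR\le C\sum_{i,j}\E t^2\le Cp .
\]
Exchangeability and $\E\|R-R'\|^2\le C/p$ yield the bounds on $\Var R_{ll}$ and $\E\varsigma^2$. Finally, $R_{ii}R_{jj}-\alpha\beta$ is $t$ times a bounded function of $R'$, plus $O(t^2)$. Therefore $\E\alpha\beta=\E[\av R_0\av R_k]+O(1/p)=\bar g_0\bar g_k+O(1/p)$.
\end{proof}

The formulas for a perturbation of rank two are
\begin{equation}\label{rank2}
\mathcal Q:=\frac{\det R'}{\det R}=1+2t\rho+t^2(\rho^2+U),\qquad tR_{ij}=\frac{t\rho+t^2(\rho^2+U)}{\mathcal Q}.
\end{equation}

\subsection{The deterministic shift}

We claim that
\begin{align*}
tR_{ij}={}&\frac{t^2\bar U_k}{1+t^2\bar U_k}+\frac{t^2(U-\bar U_k)}{(1+t^2\bar U_k)^2}+t\rho\\
&+O\big(t^2|\rho|^2+|\rho|\min(|t|^3,|t|)+\varsigma^2\min(t^4,t^2)\big).
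\end{align*}
If $\varsigma\le c$ or $|t|\le c$, expand (\ref{rank2}) first in $\rho$ and then in $U$. The denominator has modulus at least $c(1+t^2)$ at all intermediate points, and the claim follows. Otherwise every term is $O(t^2)$, which the last error term absorbs.

Take expectations, using Lemma \ref{entry}, the independence of $t$ and $R'$, and the Cauchy-Schwarz bound $\E\min(|t|^3,|t|)\le C\sqrt V/p$. This gives
\[
p\,\E\,tR_{ij}=\bar U_k\big(1-s_k-\chi^{(k)}(\bar U_k)\big)+O(\mathcal R),\qquad
\chi^{(k)}(U)=p\,\E\frac{t_k^4U}{1+t_k^2U}=O(\Upsilon),
\]
where $\mathcal R=\Upsilon^2+\sqrt{V/p}$. Insert this into the diagonal entries of $(T+\Omega(\omega))R=I$. With $\chi^{(k)}$ evaluated at $\bar U_k$, we obtain
\begin{equation}\label{Fbar}
\bar F(\omega)=F^\circ(1/\bar g)-\big(a\chi^{(1)}\bar g_1+b\chi^{(2)}\bar g_2,\ \chi^{(1)}\bar g_0,\ \chi^{(2)}\bar g_0\big)+O(\mathcal R).
\end{equation}

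The change of variable $\omega\mapsto1/\bar g(\omega)$ is the identity up to $O(\delta)$. It alters neither the critical parameter $\bar\theta$ nor the left null vector $\bar f$. In the new variable, (\ref{Fbar}) is an $o(1)$ perturbation of $F^\circ$. Hence $\bar g(\bar\omega)$, $\bar f$ and $\bar q_1$ differ by $o(1)$ from the values in (\ref{explicit}). By (\ref{pert}) and (\ref{explicit}),
\[
\bar\theta=\theta_*\big(1-\chi^{(1)}(u)+\chi^{(2)}(v)\big)+O(\mathcal R).
\]
Replacing $\check x,\check y$ by $x,y$ costs $O_K(1/p)$, and $\chi^{(2)}=O(p^{-1}\log p)$ if $d_1<1$. Thus
\[
\bar\mu=\mu_p(1+\chi_p)+O(\mathcal R)+o(\sigma_p).
\]
By (\ref{Vb}), this proves both assertions about $\bar\mu$.

\subsection{The fluctuation}

Let $\mathcal G(\omega)=\sum_{k=1}^2\sum_{t\in T_k}\log(1+t^2\bar U_k(\omega))$, and write $\partial_l=\partial/\partial\omega_l$. We first show that
\begin{equation}\label{lin}
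\Var(\tr P_lR-\partial_l\mathcal G)\le C(1+pV^2).
\end{equation}
By (\ref{rank2}), deleting the entry $t$ changes this random variable by the logarithmic derivative in $\omega_l$ of
\[
\frac{\mathcal Q}{1+t^2\bar U_k}=1+\frac{2t\rho+t^2(\rho^2+U-\bar U_k)}{1+t^2\bar U_k}.
\]
Let $\rho_*$ and $\varsigma_*$ be the suprema of $|\rho|$ and $\varsigma$ on an intermediate ball. By analyticity they obey the second moment bounds of Lemma \ref{entry}. If $\varsigma_*\le c$ or $|t|\le c$, Cauchy's formula bounds the change by $C(|t|\rho_*+\min(t^2,1)\varsigma_*)$. Otherwise the change is $O(1)$ by (\ref{res}), so the same bound holds. The Efron-Stein inequality gives (\ref{lin}).

Next we compare $M$ with $R$ at $\bar\omega$, on the admissible event. Let $\bv$ and $\bw$ be the diagonals of $RP_lR$ and $R$. Recall that $\|\mathcal E\|_F+\|M-R\|_F\le C$ and $\|\bs\circ M\|_F\le Cp^{-1/2}$. Expanding (\ref{Mdef}) gives
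\[
\tr P_l(M-R)=\tr(RP_lR\,\mathcal E)+O(1)=\bv^*\tilde\bs\,\bw+O(1).
\]
Since $\bv=-\partial_l\bw$, Lemma \ref{entry} and Cauchy's formula show that $Z=\|\bv-\E\bv\|+\|\bw-\E\bw\|$ satisfies $\E Z^2\le CpV$. The term $(\E\bv)^*\tilde\bs\,\E\bw$ is a sum of $O(p^2)$ independent centered variables of size $O(1/p)$, so it is $O_P(1)$. Using $\|\tilde\bs\|\le\delta p^{-1/2}$ for the other terms, we get
\begin{equation}\label{MR}
|\av M-\av R|\le C\delta Z/p+O_P(1/p).
\end{equation}

Finally, $F-\bar F=S(\av M-\bar g)$. Its supremum on the ball is $O_P(p^{-1/2})$, by Lemma \ref{entry}, analyticity and $\|M-R\|_F\le C$. Apply (\ref{pert}) at $\bar F$, and use $S\bar f=-\bar e$, (\ref{lin}) and (\ref{MR}). This gives
\[
\hat\theta-\bar\theta=-\frac1{p\bar q_1}(1-\E)\,\partial_{\bar e}\mathcal G(\bar\omega)+O(\delta Z/p)+O_P(p^{-1}+Vp^{-1/2}).
\]
Since $\partial_{\bar e}\bar g=\bar f$,
\[
\partial_{\bar e}\mathcal G=-\sum_{k=1}^2(\bar f_0\bar g_k+\bar g_0\bar f_k)\sum_{t\in T_k}\frac{t^2}{1+t^2\bar U_k}.
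\]
Replace the deterministic coefficients by their values in (\ref{explicit}), and $\bar U_1,\bar U_2$ by $u,v$. Each summand changes by $o(\min(t^2,1))$. After centering and division by $p$, the total change is $o_P(\sqrt{V/p})$. If $d_1<1$, the terms with $k=2$ contribute $O_P(p^{-1}\sqrt{\log p})$. By (\ref{Vb}),
\[
\hat\theta-\bar\theta=\theta_*J_p+O(\delta Z/p)+o_P(\sigma_p+\tau_p),\qquad \E(Z/p)^2\le C(\sigma_p+\tau_p)^2 .
\]
Since $\bar\theta=\theta_*+o(1)$ and $\theta_*=1/\mu_p$, taking reciprocals completes the proof of Lemma \ref{key2}. \qed

\begin{thebibliography}{99}

\bibitem{ALY} \textsc{Aggarwal, A., Lopatto, P.} and \textsc{Yau, H.-T.} (2021). GOE statistics for L\'evy matrices. \textit{J. Eur. Math. Soc.} \textbf{23}, 3707--3800.

\bibitem{BvH} \textsc{Bandeira, A. S.} and \textsc{van Handel, R.} (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \textit{Ann. Probab.} \textbf{44}, 2479--2506.

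\bibitem{BLX} \textsc{Bao, Z., Lee, J.} and \textsc{Xu, X.} (2023). Phase transition for the smallest eigenvalue of covariance matrices. arXiv:2308.09581.

\bibitem{BH} \textsc{Bourgade, P.} and \textsc{Huang, J.} (2026). Loop equations characterize random matrix statistics. arXiv:2607.07617.

\bibitem{BMP} \textsc{Bourgade, P., Mody, K.} and \textsc{Pain, M.} (2022). Optimal local law and central limit theorem for $\beta$-ensembles. \textit{Comm. Math. Phys.} \textbf{390}, 1017--1079.

\bibitem{DY} \textsc{Ding, X.} and \textsc{Yang, F.} (2018). A necessary and sufficient condition for edge universality at the largest singular values of covariance matrices. \textit{Ann. Appl. Probab.} \textbf{28}, 1679--1738.

\bibitem{HPY} \textsc{Han, X., Pan, G. M.} and \textsc{Yang, Q.} (2018). A unified matrix model including both CCA and F matrices in multivariate analysis: the largest eigenvalue and its applications. \textit{Bernoulli} \textbf{24}. arXiv:1606.04417.

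\bibitem{HPZ} \textsc{Han, X., Pan, G. M.} and \textsc{Zhang, B.} (2015). The Tracy-Widom law for the largest eigenvalue of F type matrix. arXiv:1506.00089.

\bibitem{HKR} \textsc{He, Y., Knowles, A.} and \textsc{Rosenthal, R.} (2018). Isotropic self-consistent equations for mean-field random matrices. \textit{Probab. Theory Related Fields} \textbf{171}, 203--249. Numbering as in arXiv:1611.05364.

\bibitem{HLY} \textsc{Huang, J., Landon, B.} and \textsc{Yau, H.-T.} (2020). Transition from Tracy-Widom to Gaussian fluctuations of extremal eigenvalues of sparse Erd\H{o}s-R\'enyi graphs. \textit{Ann. Probab.} \textbf{48}, 916--962.

\bibitem{J08} \textsc{Johnstone, I. M.} (2008). Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy-Widom limits and rates of convergence. \textit{Ann. Statist.} \textbf{36}, 2638--2716.

\bibitem{LY} \textsc{Lee, J. O.} and \textsc{Yin, J.} (2014). A necessary and sufficient condition for edge universality of Wigner matrices. \textit{Duke Math. J.} \textbf{163}, 117--173.

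\bibitem{MFM} \textsc{Ma, R., Fan, Z.} and \textsc{Misiakiewicz, T.} (2026). Tracy-Widom-Airy statistics at each spectral edge for sample covariance matrices with non-linear data. arXiv:2612.21535.

\bibitem{MYZ} \textsc{Ma, Y., Yu, L.} and \textsc{Zhou, W.} (2026). Sample covariance matrices under quadratic-form concentration: an anisotropic local law and Tracy-Widom fluctuations at a random edge. arXiv:2612.24223.

\bibitem{On} \textsc{Onatski, A.} (2009). Testing hypotheses about the number of factors in large factor models. \textit{Econometrica} \textbf{77}, 1447--1479.

\bibitem{Tik} \textsc{Tikhomirov, K.} (2015). The limit of the smallest singular value of random matrices with i.i.d.\ entries. \textit{Adv. Math.} \textbf{284}, 1--20.

\bibitem{Yang} \textsc{Yang, F.} (2022). Sample canonical correlation coefficients of high-dimensional random vectors: local law and Tracy-Widom limit. \textit{Random Matrices Theory Appl.} \textbf{11}, 2250007.

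\end{thebibliography}
\end{document}
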